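\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{Finite Length and Sharp Data-Independent Rates\\ for the Variable Metric Extrapolated Proximal DCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

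\begin{document}
\maketitle

\begin{abstract}
We study SPDCAe, the proximal difference-of-convex algorithm of You and Niu with variable metric, Nesterov extrapolation and backtracking, for minimizing $f+g-h$. They proved that the limit points of a bounded run are critical. For problems definable in an o-minimal structure, we prove that the whole sequence converges, and we give nonasymptotic bounds on its length and on its criticality residual. Both $g$ and $h$ may be nonsmooth, and the constants do not depend on the data of the problem. We then determine what the extrapolation gains. Let $L$ be the smoothness constant of $f$, $\ell$ the curvature of $h$ on its pieces, $R$ the diameter of a region containing the iterates, and $T\le\sqrt{LR/\varepsilon}$ the restart period. After a random linear perturbation of size $\varepsilon$, all but $\tO(LR/(\varepsilon T)+\ell R/\varepsilon)$ iterates are $\varepsilon'$-critical, where $\varepsilon'$ enters only through a logarithm. This is sharp up to logarithms for every such $T$. Thus extrapolation divides $L$ by $T$ and leaves $\ell$ untouched. The proofs use the Fefferman--Shvartsman theorem on Lipschitz selections in place of the Kurdyka--\L{}ojasiewicz inequality.
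\end{abstract}

\section{Introduction}

Many nonconvex models in statistics and signal processing are naturally written as difference-of-convex (DC) programs; see the survey \cite{DCA30}. This paper concerns the composite program
\begin{equation}\label{P}\tag{$P$}
\min\{F(x):=f(x)+g(x)-h(x):x\in\R^n\}
\end{equation}
under the following standing hypothesis.

\begin{assumption}\label{A1}
\begin{itemize}
\item[(a)] The functions $f,g:\R^n\to(-\infty,\infty]$ are proper and convex, $g$ is closed, and $h:\R^n\to\R$ is convex.
\item[(b)] For some $L>0$, $\nabla f$ exists and is $L$-Lipschitz on a closed convex set $Y$ with $\dom g\subseteq Y\subseteq\operatorname{int}(\dom f)$.
\end{itemize}
\end{assumption}

The proximal DC algorithm (pDCA) \cite{GTT} linearizes $f$ and $h$ and takes a proximal step on $g$. Wen, Chen and Pong \cite{WCP} added Nesterov extrapolation, obtaining pDCAe. You and Niu \cite{YN} further added variable metrics, a projection onto $Y$ and non-monotone backtracking, and called the method SPDCAe. Its momentum is either restarted every $T$ steps or contracted by a fixed factor, which we write as $1-1/T$. Their main result \cite[Theorem 4.1]{YN} says that $F(x^k)$ converges, that $\|x^k-x^{k-1}\|\to0$, and that the limit points of a bounded run are critical. They leave convergence of the whole sequence open, and their evidence for acceleration on nonconvex problems is numerical.

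For pDCAe, convergence of the whole sequence under the Kurdyka--\L{}ojasiewicz (KL) property was proved in \cite{WCP} with a smoothness condition on $h$, which Liu, Pong and Takeda \cite{LPT} removed; see \cite{PL,TFT} for related methods. The rates obtained in this way are asymptotic. They involve the KL constants of the individual problem, and they do not show that extrapolation helps. For definable functions, D'Acunto and Kurdyka \cite{DK}, following \cite{Kur}, bounded the length of continuous gradient curves uniformly over a family. Josz \cite{Josz} and Josz, Lai and Li \cite{JLL} proved length bounds and global $\mathcal O(1/k)$ gradient rates for the gradient and momentum methods on a fixed smooth definable or semialgebraic function. Without definability, if $h$ is $\ell$-smooth, the optimal number of first-order steps needed for an $\varepsilon$-critical point has order $\sqrt{L\ell}\,(F(x^0)-\inf F)/\varepsilon^2$; see \cite{Kong} and the references there.

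We analyze SPDCAe on a \emph{definable family} of problems. An example is the family of all $\ell_{1-2}$-regularized logistic regressions with a given number of samples and features. Suppose that the iterates stay in a region of diameter at most $R$. Let $\ell\in[0,\infty]$ bound the curvature of $h$ on each of its pieces, so that $\ell=0$ for polyhedral $h$. Let $\Gamma$ be the smaller of $\ell R$ and the oscillation of $\partial h$ on the region; it is always finite. We prove three results, whose constants do not depend on the member of the family, on the starting point, or on $T$.
\begin{enumerate}
\item For every problem in the family, the run has finite length and converges to a critical point (Theorem \ref{T1}). This covers all the parameter rules of \cite{YN}. If the backtracking test has a fixed margin, a suitable $T$ gives an $\varepsilon$-critical point within $\tO\big((LR/\varepsilon)^{2/3}+\sqrt{LR\Gamma}/\varepsilon\big)$ iterations.
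\item Let $\ell<\infty$ and $T\le\sqrt{LR/\varepsilon}$, and add to $F$ a random linear term of slope at most $\varepsilon$. Then, with the original backtracking test, all but
\begin{equation}\label{headline}
\tO\Big(\frac{LR}{\varepsilon T}+\frac{\ell R}{\varepsilon}\Big)
\end{equation}
iterates are $\varepsilon'$-critical, with logarithmic dependence on $\varepsilon'$ (Theorem \ref{T2}). The best $T$ gives $\tO(\sqrt{LR/\varepsilon}+\ell R/\varepsilon)$, where the term of order $1/\varepsilon$ no longer contains $L$.
\item The bound \eqref{headline} is sharp for each such $T$, and with step size $1/L$ no choice of extrapolation parameters in $[0,1]$ beats $\sqrt{LR/\varepsilon}+\ell R/\varepsilon$ (Theorem \ref{T3}). The same example forces pDCA to take order $LR/\varepsilon$ iterations.
\end{enumerate}
To our knowledge, these are the first global bounds that show a gain from the extrapolation in pDCAe or SPDCAe on nonconvex problems. The constants are not explicit and may grow quickly with the dimension.

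The proofs borrow four ideas. Testing an equation of motion against a vector field is the virial argument of mechanics; for damped gradient systems it is used in \cite{CEG} under an Euler-type condition on the potential. Following a definable curve of worst points across the level sets comes from \cite{Kur,DK}. That a linear perturbation removes degeneracy is a consequence of Sard's theorem; see \cite{YC} for its quantitative form, \cite{DIL} for semialgebraic optimization, and \cite{CC} for recent work on smoothed complexity. Finally, the finiteness principle of Fefferman and Shvartsman \cite{FS} lets us summarize $T$ iterations by $2^n$ points, which is why the constants do not depend on $T$.

Section \ref{sec2} collects the tools. Section \ref{sec3} states the algorithm and the hypotheses. Section \ref{sec4} contains the theorems and their proofs, and Section \ref{sec5} applies them to the two models of \cite{YN}.

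\section{Notations and preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. For positive definite $D$, we put $\|x\|_D^2=\ip{x}{Dx}$, and $\Prox^D$ and $\Pi^D_Y$ denote the proximal map and the projection in this norm. Cubes are closed and parallel to the axes. The symbol $\tO$ hides logarithmic factors. A point $x$ is \emph{critical} for \eqref{P} if $0\in\nabla f(x)+\partial g(x)-\partial h(x)$.

We use the $C^1$ function $\psi(t)=\operatorname{sign}(t)\log(1+|t|)$. Since $(\psi^{-1})'(y)=e^{|y|}$,
\begin{equation}\label{psi}
|t'-t|\le\big(e^{|\psi(t')-\psi(t)|}-1\big)(1+|t|).
\end{equation}

Fix an o-minimal structure on the real field, such as the semialgebraic sets or the structure $\R_{\exp}$ generated by the exponential function \cite{Wilkie}. A family of sets or maps indexed by finitely many real parameters is \emph{definable} if it is definable jointly in the variables and the parameters. We need the following standard facts \cite{vdD,vdDM}.
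\begin{itemize}
\item A set described by a first-order formula in definable sets is definable.
\item (Uniform finiteness.) The members of a definable family of subsets of $\R$ have a bounded number of connected components.
\item (Definable choice.) A definable family of nonempty sets has a definable selection.
\item (Monotonicity.) In a definable family of functions of one variable, each domain splits into a bounded number of points and open intervals on which the function is $C^1$ and monotone.
\item A definable map on a cube is $C^1$ outside a closed null set.
\end{itemize}

\begin{lemma}[Fefferman--Shvartsman {\cite[Theorem 1.1]{FS}}]\label{FS}
There is $\gamma=\gamma(n)$ with the following property. Assign a nonempty compact convex subset of $\R^n$ to each point of a metric space, and let $\lambda>0$. If the assignment has a $\lambda$-Lipschitz selection on every set of at most $2^n$ points, then it has a $\gamma\lambda$-Lipschitz selection on the whole space.
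\end{lemma}

The next lemma is of a type familiar in tame geometry \cite{YC}.

\begin{lemma}\label{cube}
\begin{itemize}
\item[(i)] For a definable family of subsets of $[0,1]^m$ there is $C$ such that every member of volume at least $\alpha>0$ contains a cube of side $\alpha/C$.
\item[(ii)] For a definable family of maps $\varphi:[0,1]^m\to\R^l$ there is $C$ such that every member is $C^1$ near some cube of side $1/C$ on which
$\|\nabla(\psi\circ\varphi_i)\|\le C\log(2+\sup|\varphi_i|)$ for each bounded component $\varphi_i$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $S_0$ be a member and $t>0$. Let $S_j$ be the set of points $x$ such that the segment of length $t$ from $x$ in the $j$th coordinate direction lies in $S_{j-1}$. These sets form definable families, with $t$ as an extra parameter. Hence each meets every line parallel to an axis in at most $C'$ components. By Fubini's theorem, $\operatorname{vol}S_j\ge\operatorname{vol}S_{j-1}-C't$. For $t=\alpha/(2mC')$ there is therefore a point $x\in S_m$, and $x+[0,t]^m\subseteq S_0$.

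(ii) Monotonicity along lines and Fubini's theorem give $\int|\partial_j(\psi\circ\varphi_i)|\le C'\log(2+\sup|\varphi_i|)$. Put $t_i=2lmC'\log(2+\sup|\varphi_i|)$. Consider the points near which $\varphi$ is $C^1$ and at which $|\partial_j\varphi_i|\le t_i(1+|\varphi_i|)$ for all $j$ and all bounded $\varphi_i$. By Markov's inequality they form a set of volume at least $1/2$. This set belongs to a definable family with the $t_i$ as extra parameters, so (i) applies.
\end{proof}

\section{Problem formulation and the algorithm}\label{sec3}

Put $G=f+g$, a proper closed convex function. For a \emph{tilt} $a\in\R^n$, let
\[
F_a(x)=G(x)-h(x)-\ip{a}{x}.
\]
Minimizing $F_a$ is problem \eqref{P} with $h+\ip a\cdot$ in place of $h$.

\begin{algo}[SPDCAe \cite{YN}, applied to $F_a$]\label{alg}
Take $x^0\in\dom g$, $x^{-1}\in\R^n$ and $\sigma\in(0,1]$. At step $k\ge1$, choose $\xi^{k-1}\in\partial h(x^{k-1})$, $L_k>0$, $\beta_k\ge0$ and a positive definite $D_k$. With $Q_k=L_kD_k$, compute
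\begin{gather*}
z^k=x^{k-1}+\beta_k(x^{k-1}-x^{k-2}),\qquad y^k=\Pi_Y^{D_k}(z^k),\\
x^k=\Prox_g^{Q_k}\big(y^k-Q_k^{-1}[\nabla f(y^k)-\xi^{k-1}-a]\big).
\end{gather*}
Repeat the step with a larger $L_k$ until
\begin{equation}\label{test}
f(x^k)\le f(y^k)+\ip{\nabla f(y^k)}{x^k-y^k}+\tfrac\sigma2\|x^k-y^k\|_{Q_k}^2 .
\end{equation}
\end{algo}

In \cite{YN}, $\sigma=1$ and $x^{-1}=x^0$. We allow $x^{-1}\ne x^0$ so that a tail of a run is again a run. We measure criticality by the usual proximal residual
\[
\rho_k=L\,\big\|x^k-\Prox_{g/L}\big(x^k-L^{-1}[\nabla f(x^k)-\xi^k-a]\big)\big\|,
\]
and call $x^k$ \emph{$\varepsilon$-critical} for $F_a$ if $\rho_k\le\varepsilon$. Since the proximal map is nonexpansive, $x^k$ is then $(\varepsilon+\|a\|)$-critical for $F$.

Our hypothesis on the accepted parameters says that the momentum has a memory of about $T$ steps. Put $b_k=\beta_k\sqrt{L_k/L_{k-1}}$. For a run started from rest one may take $L_0=L_1$ and $D_0=D_1$.

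\begin{assumption}\label{A2}
There are an integer $T\ge1$ and a number $\kappa\ge1$ such that:
\begin{itemize}
\item[(a)] $L/\kappa\le L_k\le\kappa L$ and $\kappa^{-1}I\preceq D_k\preceq\kappa I$ for $k\ge0$;
\item[(b)] $b_k^2D_k\preceq\big(1-\frac1{\kappa T}\big)D_{k-1}$ for $k\ge1$;
\item[(c)] $\|b_kD_k-D_{k-1}\|\le\kappa/i$ whenever $k=jT+i$ with $j\ge0$ and $1\le i\le T$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rules}
The non-monotone rules of \cite{YN} are built on
\[
\theta_k=\tfrac12\Big(1+\sqrt{1+4\theta_{k-1}^2L_k/L_{k-1}}\Big),\qquad\beta_k=\delta\,\frac{\theta_{k-1}-1}{\theta_k}.
\]
The \emph{fixed restart rule} has $\delta=1$ and sets $\theta_k=1$, $\beta_k=0$ whenever $T$ divides $k-1$. The \emph{contract rule} has $\delta=1-1/T$ and does this only for $k=1$. At all other steps,
\[
b_k=\delta\,(1-1/\theta_{k-1})(1-1/\theta_k)^{1/2}.
\]
The monotone rules of \cite{YN} use the same formulas as long as $L_k$ does not change.
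\begin{enumerate}
\item \emph{Both rules satisfy Assumption \ref{A2} with $\kappa$ independent of $T$}, provided that (a) holds with a constant $\kappa_0$ and $\|D_k-D_{k-1}\|\le1/(2\kappa_0^2T)$. Indeed, $\theta_k/\sqrt{L_k}$ grows in step $k$ by an amount between $1/(2\sqrt{L_k})$ and $1/\sqrt{L_k}$. Hence $i/(2\kappa_0)\le\theta\le\kappa_0i$ at the $i$th step of a cycle, the contract rule having one infinite cycle. For $k=jT+i$ this gives $b_k^2\le1-1/(\kappa_0T)$ and $1-b_k\le7\kappa_0/i$. So $\kappa=8\kappa_0^2$ works. The changes of the metric need not be summable.
\item \emph{Every run covered by \cite[Theorem 4.1]{YN} has a tail satisfying Assumption \ref{A2} with $T=1$ and some $\kappa$.} This includes the rule with additional adaptive restarts. In that setting $L_k$ and the eigenvalues of $D_k$ stay in a compact subset of $(0,\infty)$, and $D_k\preceq(1+o(1))D_{k-1}$. Also $\limsup b_k<1$, because either $\delta<1$ or $\theta_k$ is bounded; under monotone backtracking, $L_k$ is eventually constant. Thus (a)--(c) hold on a tail once $\kappa$ is large.
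\end{enumerate}
\end{remark}

\begin{assumption}\label{A3}
The iterates $x^k$, $k\ge0$, lie in a bounded set $\Omega\subseteq\dom g$, partitioned into \emph{pieces} $\Omega_1,\dots,\Omega_m$. The tuple $(G,h,\Omega_1,\dots,\Omega_m)$ is a member of a fixed definable family $\mathcal F$.
\end{assumption}

Let $R>0$ satisfy $\diam\Omega\le R$, and let $H=\diam\partial h(\Omega)$, which is finite. Let $\ell\in[0,\infty]$ satisfy
\begin{equation}\label{curv}
h(x')-h(x)-\ip{\xi}{x'-x}\le\tfrac\ell2\|x'-x\|^2
\end{equation}
for all distinct $x,x'$ in the same piece and all $\xi\in\partial h(x)$. Put
\[
\Gamma=\min\{H,\ell R\}.
\]
One piece and $\ell=\infty$ are always admissible. If $h$ is a maximum of finitely many $\ell$-smooth convex functions, then \eqref{curv} holds on the pieces where the set of active functions is constant. To see this, write $\xi$ as a convex combination of active gradients and average their descent inequalities.

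\medskip\noindent\textbf{Convention.} From now on $C,C_0,C_1$ denote positive constants that depend only on $\mathcal F$ (hence on $n$) and on $\kappa$. The value of $C$ may change from line to line. Quantities such as $a,L,R,\ell,T$ are treated as real parameters of the definable families that we construct, so the constants do not depend on them.

\section{Convergence analysis}\label{sec4}

Assumptions \ref{A1}--\ref{A3} are in force until Section \ref{lower}. Put
\[
d^k=x^k-x^{k-1},\qquad u^k=Q_k(\beta_kd^{k-1}-d^k),\qquad
E_k=F_a(x^k)+\Big(\frac12-\frac1{4\kappa T}\Big)\|d^k\|_{Q_k}^2 .
\]
The initial gap $\cE=E_0-\inf_\Omega F_a$ is finite because $\Omega$ is bounded. We also write
\[
\mathcal M_a(x,\xi;e)=G(x+e)-G(x)-\ip{\xi+a}{e}
\]
for the change of the convex DCA model under a displacement $e$.

Everything rests on the following refinement of the energy inequalities in \cite{WCP,YN}. It keeps an error term $\delta_k$ that is discarded there.

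\begin{proposition}\label{key}
For each $k\ge1$ there is $\delta_k\ge0$ such that
\begin{gather}
\mathcal M_a(x^{k-1},\xi^{k-1};e)\ge\ip{u^k}{e}-\delta_k\qquad\text{for all }e\in\R^n,\label{minor}\\
E_{k-1}-E_k\ge\delta_k+\frac{\|d^{k-1}\|^2_{Q_{k-1}}+\|d^k\|_{Q_k}^2}{4\kappa T},\label{diss}\\
\rho_{k-1}^2\le4\|u^k\|^2+4L\delta_k\le\frac{32\kappa^3L}{1-\sigma+1/T}\,(E_{k-1}-E_k).\label{res}
\end{gather}
\end{proposition}

\begin{proof}
Write $Q=Q_k$, $\xi=\xi^{k-1}$, $v=z^k-y^k$ and $w=y^k-x^k$, so that $u^k=Q(v+w)$. The vector $Qv$ is normal to $Y$ at $y^k$, and $s=Qw-\nabla f(y^k)+\xi+a$ belongs to $\partial g(x^k)$. Since $\dom g\subseteq Y$, the affine function
\[
\mathcal A(x)=f(y^k)+\ip{\nabla f(y^k)+Qv}{x-y^k}+g(x^k)+\ip{s}{x-x^k}
\]
lies below $G$. Its gradient is $u^k+\xi+a$. So \eqref{minor} holds with $\delta_k=G(x^{k-1})-\mathcal A(x^{k-1})$.

By \eqref{test},
\begin{align*}
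G(x^k)-\mathcal A(x^k)&\le\ip{Qv}{w}+\tfrac\sigma2\|w\|_Q^2
=\tfrac12\|v+w\|_Q^2-\tfrac12\|v\|_Q^2-\tfrac{1-\sigma}2\|w\|_Q^2\\
&\le\big(\tfrac12-\tfrac{1-\sigma}4\big)\|v+w\|_Q^2 .
\end{align*}
Moreover,
\begin{gather*}
\mathcal A(x^k)=G(x^{k-1})-\delta_k+\ip{u^k+\xi+a}{d^k},\qquad h(x^k)\ge h(x^{k-1})+\ip{\xi}{d^k},\\
\ip{u^k}{d^k}+\tfrac12\|v+w\|_Q^2=\tfrac12\|\beta_kd^{k-1}\|_Q^2-\tfrac12\|d^k\|_Q^2 .
\end{gather*}
Assumption \ref{A2}(b) says that $\beta_k^2Q_k\preceq(1-\frac1{\kappa T})Q_{k-1}$. Combining these facts gives \eqref{diss}, with the additional term $\frac{1-\sigma}4\|v+w\|_Q^2$ on its right side. We also have
\[
\frac{\|u^k\|^2}{\kappa^2L}\le\|v+w\|_Q^2\le2\|d^{k-1}\|^2_{Q_{k-1}}+2\|d^k\|^2_{Q_k}.
\]
Hence $E_{k-1}-E_k\ge\delta_k+(1-\sigma+1/T)\|u^k\|^2/(8\kappa^3L)$, which implies the second inequality of \eqref{res}.

Finally, let $e$ be the proximal step from $x^{k-1}$ in the definition of $\rho_{k-1}=L\|e\|$. Its optimality condition and the descent lemma give $\mathcal M_a(x^{k-1},\xi;e)\le-\frac L2\|e\|^2$. By \eqref{minor}, $\rho_{k-1}^2\le2\|u^k\|\rho_{k-1}+2L\delta_k$, and the first inequality of \eqref{res} follows.
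\end{proof}

The steps $jT+1,\dots,(j+1)T$ form \emph{block} $j$, and $\Delta_j=E_{jT}-E_{(j+1)T}$ is its \emph{drop}. The drops are nonnegative and their sum is at most $\cE$. By \eqref{diss}, Assumption \ref{A2}(a) and the Cauchy--Schwarz inequality, the sums over $jT\le k\le(j+1)T$ satisfy
\begin{equation}\label{block}
\sum\|d^k\|_{Q_k}^2\le4\kappa T\Delta_j,\qquad
\sum\|d^k\|^2\le\frac{4\kappa^3T\Delta_j}{L},\qquad
\sum\|d^k\|\le3\kappa^2T\sqrt{\frac{\Delta_j}{L}} .
\end{equation}

\subsection{Jammed configurations}

We show that every block contains $2^n$ points that cannot all be moved far downhill by short and nearly equal displacements. The constant $M=M(n,\kappa)\ge3\kappa^2$ below is fixed in Proposition \ref{virial}.

\begin{definition}
A \emph{configuration} consists of a tilt $a$, a level $c\in\R$, a scale $\Delta>0$, and $2^n$ pairs $(x_i,\xi_i)$ with $x_i\in\Omega$ and $\xi_i\in\partial h(x_i)$; repetitions are allowed. Put $r=\sqrt{\Delta/L}$. Its \emph{shape coordinates} are the numbers $(c-F_a(x_i))/\Delta$ and the entries of the vectors $(x_i-x_j)/r$. It is \emph{jammed} if all shape coordinates lie in $[-MT,MT]$ and there are no vectors $e_i$ such that, for all $i,j$,
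\begin{gather}
\|e_i\|\le r,\qquad\mathcal M_a(x_i,\xi_i;e_i)\le\frac{|c-F_a(x_i)|-M\Delta}{T},\label{move1}\\
\|e_i-e_j\|\le\frac{\|x_i-x_j\|+r}{T}.\label{move2}
\end{gather}
Let $J_a(\Delta)$ be the set of levels of jammed configurations with tilt $a$ and scale $\Delta$.
\end{definition}

The definition does not refer to the run, and $T$ enters it only as a real number. Therefore the sets of jammed configurations and the sets $J_a(\Delta)$ form definable families.

\begin{proposition}\label{virial}
If $M=M(n,\kappa)$ is large enough, then $[E_{(j+1)T},E_{jT}]\subseteq J_a(\Delta)$ for every $j$ and every positive $\Delta\ge\Delta_j$.
\end{proposition}

\begin{proof}
Shift indices so that $j=0$, and let $c\in[E_T,E_0]$. Since $|c-F_a(x^k)|\le\Delta+\frac12\|d^k\|_{Q_k}^2$ for $0\le k\le T$, the bounds \eqref{diss} and \eqref{block} give
\begin{equation}\label{sums}
\sum_{k=0}^{T-1}|c-F_a(x^k)|\le3\kappa T\Delta,\qquad\sum_{k=1}^T\delta_k\le\Delta,\qquad\sum_{k=0}^T\|d^k\|\le3\kappa^2Tr .
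\end{equation}
Thus every configuration with data $(a,c,\Delta)$ formed from the pairs $(x^{k-1},\xi^{k-1})$, $1\le k\le T$, has its shape coordinates in $[-MT,MT]$. Suppose that none of them is jammed.

On $\{1,\dots,T\}$, let the distance between $k\ne l$ be $\|x^{k-1}-x^{l-1}\|+r$. Assign to $k$ the set of vectors satisfying \eqref{move1} for the pair $(x^{k-1},\xi^{k-1})$. This set is compact and convex because $G$ is closed and convex. By our supposition it is nonempty, and Lemma \ref{FS} applies with $\lambda=1/T$. We obtain vectors $e_1,\dots,e_T$ in these sets with
\[
\|e_{k+1}-e_k\|\le\gamma(\|d^k\|+r)/T .
\]
Put $e_0=e_1$ and $e_{T+1}=e_T$.

Let $\phi_k=\min\{k,T+1-k\}/T$ for $0\le k\le T+1$, and let $w_k=\phi_k\sqrt{L/L_k}$. Then $w_k\le\sqrt\kappa$ and $\sum_{k=1}^Tw_k\ge T/(4\sqrt\kappa)$. Combine \eqref{minor} with \eqref{move1}, multiply by $w_k$, sum, and use \eqref{sums}. This gives
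\begin{equation}\label{vir}
\frac{M\Delta}{4\sqrt\kappa}\le\sqrt\kappa\,(3\kappa+1)\Delta+\Big|\sum_{k=1}^Tw_k\ip{u^k}{e_k}\Big| .
\end{equation}
Now $w_ku^k=\phi_k\sqrt L\,D_k(b_k\sqrt{L_{k-1}}\,d^{k-1}-\sqrt{L_k}\,d^k)$ and $\phi_0=\phi_{T+1}=0$. Summation by parts turns the last sum into $\sum_{k=0}^T\sqrt{LL_k}\,\ip{d^k}{q_k}$, where
\[
q_k=\phi_{k+1}(b_{k+1}D_{k+1}-D_k)e_{k+1}+(\phi_{k+1}-\phi_k)D_ke_{k+1}+\phi_kD_k(e_{k+1}-e_k).
\]
By Assumption \ref{A2}(c) and $\phi_{k+1}\le(k+1)/T$, we have $\|q_k\|\le\kappa\big((2+\gamma)r+\gamma\|d^k\|\big)/T$. By \eqref{block}, the last term of \eqref{vir} is therefore at most
\[
\kappa^{3/2}\big(3(2+\gamma)\kappa^2+4\gamma\kappa^3\big)\Delta .
\]
So \eqref{vir} fails when $M$ is large in terms of $n$ and $\kappa$.
\end{proof}

The next lemma says that a jammed configuration has no nearby copy of nearly the same shape at a lower level. Put $\vartheta=1/(3\sqrt n)$.

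\begin{lemma}\label{compare}
Let $(a,c,\Delta,(x_i,\xi_i))$ be a jammed configuration, and let $(a',c',\Delta',(x_i',\xi_i'))$ be any configuration. Put $B_i=h(x_i')-h(x_i)-\ip{\xi_i}{x_i'-x_i}$. The following cannot all hold:
\begin{itemize}
\item[(i)] $|\Delta'-\Delta|\le\vartheta\Delta/T$, and $|\psi(t')-\psi(t)|\le\vartheta/T$ for all corresponding shape coordinates $t,t'$;
\item[(ii)] $\|x_i'-x_i\|\le r$ and $B_i\le\Delta/T$ for all $i$;
\item[(iii)] $c-c'-\ip{a'-a}{x_i'}\ge(M+2)\Delta/T$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose they hold. Put $e_i=x_i'-x_i$ and $\eta=\vartheta/T\le1/3$. If $|\mu-1|\le\eta$, then \eqref{psi} and (i) give
\[
|\mu t'-t|\le\big((1+\eta)(e^\eta-1)+\eta\big)(1+|t|)\le3\eta(1+|t|).
\]
Taking $\mu=\sqrt{\Delta'/\Delta}$ yields \eqref{move2}. Taking $\mu=\Delta'/\Delta$ yields
\[
F_{a'}(x_i')-F_a(x_i)\le c'-c+\frac{\Delta+|c-F_a(x_i)|}{T}.
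\]
Since $\mathcal M_a(x_i,\xi_i;e_i)=F_{a'}(x_i')-F_a(x_i)+\ip{a'-a}{x_i'}+B_i$, conditions (ii) and (iii) now give \eqref{move1}. So the first configuration is not jammed.
\end{proof}

\subsection{Finite length and a rate for every problem}

Put $A=\sqrt{R(LR/T+\Gamma)/T}$.

\begin{proposition}\label{levels}
There is $C_1\ge2$ with the following property. Let $I_j$ be finitely many compact intervals with disjoint interiors, and suppose that $I_j\subseteq J_a(\Delta^{(j)})$ with $0<\Delta^{(j)}\le\bar\Delta$. Then
\[
\sum_j\frac{|I_j|}{\sqrt{\Delta^{(j)}}}\le C_1\Big(\sqrt{\bar\Delta}\,\log(2T)+A\Big).
\]
\end{proposition}

\begin{proof}
Let $\underline\Delta=\min_j\Delta^{(j)}$. Let $J$ be the set of $c$ in the convex hull of $\bigcup I_j$ such that $c\in J_a(\Delta)$ for some $\Delta\in[\underline\Delta,\bar\Delta]$. For $c\in J$, choose definably such a scale $\Delta(c)$ that is at most twice the infimum of these scales. Choose also a jammed configuration $(x_i(c),\xi_i(c))$ with level $c$ and scale $\Delta(c)$. The sum to be estimated is at most $\sqrt2\int_J\Delta(c)^{-1/2}\,dc$.

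Put $m(c)=(M+2)\Delta(c)/T$. Apart from finitely many points, $J$ splits into at most $C$ open intervals $I$ on each of which:
\begin{itemize}
\item $\Delta$, the shape coordinates and the entries of all $x_i,\xi_i$ are $C^1$ and monotone;
\item each $x_i$ stays in one piece;
\item either $|m'|>1/2$ everywhere or $|m'|\le1/2$ everywhere.
\end{itemize}
If $|m'|>1/2$ on $I$, then $\int_I\Delta^{-1/2}\le2(M+2)\int_I|\Delta'|\Delta^{-1/2}\le C\sqrt{\bar\Delta}$.

Suppose that $|m'|\le1/2$ on $I$. Take $c_0\in I$ and put $c_{l+1}=c_l-m(c_l)$ as long as $c_l\in I$. The sequence leaves $I$ after finitely many steps, since $\Delta\ge\underline\Delta$. On $I\cap[c_{l+1},c_l]$ we have $\frac12\le\Delta/\Delta(c_l)\le\frac32$. Hence the integral over this set is at most $C\omega_l$, where $\omega_l=\sqrt{\Delta(c_l)}/T$. The last step contributes at most $C\sqrt{\bar\Delta}$.

For any other step, apply Lemma \ref{compare} to the configurations at $c_l$ and $c_{l+1}$. Condition (iii) holds, so (i) or (ii) fails. Write $[\varphi]_l=\varphi(c_{l+1})-\varphi(c_l)$. According to which of the four inequalities fails, $\omega_l$ is at most
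\[
\frac3\vartheta\,\big|[\sqrt\Delta]_l\big|,\qquad
\frac{\sqrt{\bar\Delta}}\vartheta\,\big|[\psi(t)]_l\big|,\qquad
\frac{\sqrt L}{T}\,\big\|[x_i]_l\big\|,\qquad\text{or}\qquad\sqrt{\frac{B_i}{T}},
\]
for some shape coordinate $t$ or some index $i$. By monotonicity, the sums over $l$ of the first three quantities are at most $C\sqrt{\bar\Delta}$, $C\sqrt{\bar\Delta}\log(2T)$ and $n\sqrt LR/T$. For the fourth, convexity gives $B_i\le\|[\xi_i]_l\|\,\|[x_i]_l\|$, and \eqref{curv} gives $B_i\le\frac\ell2\|[x_i]_l\|^2$ if $\ell<\infty$. Since $\sum_l\|[x_i]_l\|\le nR$ and $\sum_l\|[\xi_i]_l\|\le nH$, we get $\sum_l\sqrt{B_i}\le n\sqrt{R\Gamma}$.

Thus $\sum_l\omega_l\le C(\sqrt{\bar\Delta}\log(2T)+A)$. Let $c_0$ tend to $\sup I$ and add over the intervals $I$.
\end{proof}

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold. For every tilt $a$, in particular for $a=0$, the sequence generated by Algorithm \ref{alg} has the following properties.
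\begin{itemize}
\item[(i)] Its length satisfies
\[
\sum_{k\ge1}\|x^k-x^{k-1}\|\le C\Big(R+\sqrt{TR\Gamma/L}+T\log(2T)\sqrt{\cE/L}\Big).
\]
\item[(ii)] It converges to a critical point of $F_a$.
\item[(iii)] For every $K\ge T$,
\[
\min_{k<K}\rho_k\le\frac{C}{\sqrt{1-\sigma+1/T}}\left(\frac{\sqrt{LR\,(LR/T+\Gamma)}}{K}+\sqrt{\frac{L\cE}{T}}\,\exp\Big(-\frac{K}{CT\log(2T)}\Big)\right).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{virial}, we may apply Proposition \ref{levels} to any finite collection of the intervals $[E_{(j+1)T},E_{jT}]$ with $0<\Delta_j\le\bar\Delta$, taking $\Delta^{(j)}=\Delta_j$. Hence
\begin{equation}\label{master}
\sum_{j:\ \Delta_j\le\bar\Delta}\sqrt{\Delta_j}\le C_1\Big(\sqrt{\bar\Delta}\,\log(2T)+A\Big)\qquad\text{for all }\bar\Delta\ge0 .
\end{equation}

(i) Take $\bar\Delta=\cE$ and use the last inequality of \eqref{block}.

(ii) By (i), $x^k$ converges to some $\bar x$. The sequence $\xi^k$ is bounded, and any cluster point $\bar\xi$ lies in $\partial h(\bar x)$. By \eqref{res}, $u^k\to0$ and $\delta_k\to0$. Put $e=x-x^{k-1}$ in \eqref{minor} and pass to the limit along a subsequence. Since $G$ is closed, $G(x)\ge G(\bar x)+\ip{\bar\xi+a}{x-\bar x}$ for all $x$. Thus $\bar x\in\dom g$ and $\bar\xi+a\in\partial G(\bar x)=\nabla f(\bar x)+\partial g(\bar x)$.

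(iii) Let $N=\lfloor K/T\rfloor$. Arrange $\sqrt{\Delta_0},\dots,\sqrt{\Delta_{N-1}}$ as $s_1\ge\dots\ge s_N$, and put $S_l=\sum_{i\ge l}s_i$ and $\mu=2C_1\log(2T)$. By \eqref{master}, $S_l\le\mu s_l/2+C_1A$. So for each $l$, either $S_l\le2C_1A$ or $S_{l+1}\le(1-1/\mu)S_l$. Since $S_1\le N\sqrt\cE$, the choice $l=\lfloor N/2\rfloor$ gives
\[
s_N\le\frac{2S_{l+1}}N\le\frac{4C_1A}{N}+2\sqrt\cE\,e^{-\lfloor N/2\rfloor/\mu}.
\]
The block with drop $s_N^2$ contains a step with $E_{k-1}-E_k\le s_N^2/T$. Apply \eqref{res} to this step and use $N\ge K/(2T)$.
\end{proof}

For fixed $\sigma<1$ and $\varepsilon\le LR$, take $T=\lceil(LR/\varepsilon)^{2/3}\rceil$. Part (iii) then gives an $\varepsilon$-critical point within
\[
\tO\big((LR/\varepsilon)^{2/3}+\sqrt{LR\Gamma}/\varepsilon\big)
\]
iterations. For $\sigma=1$ it still gives the rate $\mathcal O(1/K)$, but shows no gain from $T$.

\begin{corollary}\label{cor}
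In the setting of \cite[Theorem 4.1]{YN}, suppose that $f+g$ and $h$ are definable. Then every bounded run of SPDCAe has finite length and converges to a critical point of \eqref{P}.
\end{corollary}

\begin{proof}
By Remark \ref{rules}(2), Theorem \ref{T1} applies to a tail of the run. Take a family with one member and one piece, with $\Omega$ the intersection of $\dom g$ and a large ball.
\end{proof}

\subsection{The accelerated rate after a random tilt}

In this subsection $\ell<\infty$, and we put
\[
\Lambda=L/T+\ell,\qquad\chi=\sqrt{\Lambda T/L}\ge1 .
\]
Call a tilt $a$ \emph{$N$-bad} if, for some $\Delta>0$, the set $J_a(\Delta)$ contains a closed interval of length $N\Delta$. The sets of $N$-bad tilts form a definable family. We show that they are thin.

\begin{proposition}\label{thin}
There are constants $C_0$ and $W$, depending only on $\mathcal F$ and $\kappa$, such that for $N\ge C_0\chi\log(2T)$ the set of $N$-bad tilts contains no cube of side
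\[
\lambda=\frac{W^2\Lambda R}{NT}.
\]
\end{proposition}

\begin{proof}
The constants $C$ in this proof do not depend on $W\ge1$ or on $C_0\ge2C_1$. We choose $W$ large first, and then $C_0$ large in terms of $W$.

\emph{Step 1: a smooth family of jammed configurations.}
Suppose that $a(p)=a_0+\lambda p$ is $N$-bad for all $p\in[0,1]^n$. Choose definably $c(p)$ and $\Delta(p)$, and for each $s\in[0,1]$ a jammed configuration $(x_i(p,s),\xi_i(p,s))$ with
\[
\text{tilt }a(p),\qquad\text{scale }\Delta(p),\qquad\text{level }c(p)+sN\Delta(p).
\]
Put $\hat r(p)=\sqrt{\Delta(p)/(\Lambda T)}$, so that $r=\chi\hat r$ and $\Delta/T=\Lambda\hat r^2$. Proposition \ref{levels}, applied to a single interval, gives $N\sqrt\Delta\le C_1(\sqrt\Delta\log(2T)+R\sqrt{\Lambda/T})$. Since $N\ge2C_1\log(2T)$,
\begin{equation}\label{rhat}
\hat r\le\frac{2C_1R}{NT}.
\end{equation}
Define
\[
\zeta(p)=W\Lambda R\,\hat r(p),\qquad U(p,s)=\nabla c(p)+\lambda x_1(p,s),\qquad V=\frac{U}{\max\{\zeta,\|U\|\}},
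\]
where $\nabla c=0$ at points at which $c$ is not differentiable. Note that $\zeta/\lambda=NT\hat r/W$.

Fix $\bar x\in\Omega$. Apply Lemma \ref{cube}(ii) on $[0,1]^{n+1}$ to the map whose components are $c$, the indices of the pieces containing the $x_i$, the shape coordinates, the function $NT\hat r/R$, and the entries of $(x_i-\bar x)/R$ and $V$. This map belongs to one definable family, with $a_0,\bar x,N,W$ among the parameters. We obtain a cube $\mathcal Q$ of side $1/C$ on which these functions are $C^1$ and
\begin{equation}\label{der}
\|\nabla x_i\|\le CR,\qquad\|\nabla\hat r\|\le\frac{CR}{NT},\qquad\|\nabla V\|\le C,\qquad\|\nabla\psi(t)\|\le C\log(2T)
\end{equation}
for all $i$ and all shape coordinates $t$. The piece indices are continuous, hence constant, on $\mathcal Q$. So by \eqref{curv}, condition (ii) of Lemma \ref{compare} holds for two configurations in $\mathcal Q$ as soon as
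\begin{equation}\label{short}
\|x_i'-x_i\|\le\hat r\qquad\text{for all }i.
\end{equation}
Let $\mathcal Q'$ be the concentric cube of half the side. We contradict Lemma \ref{compare} in each of two cases.

\emph{Step 2: the case $\|U\|\le\zeta$ throughout $\mathcal Q'$.}
Here we lower the level and keep the tilt. Compare the center $(p,s)$ of $\mathcal Q'$ with $(p,s-\tau)$, where $\tau=(M+2)/(NT)$. For large $C_0$ the segment between them lies in $\mathcal Q'$. The scale does not change, and (iii) holds with equality. Each $\psi(t)$ changes by at most $C\log(2T)/(NT)\le C/(C_0T)$, so (i) holds.

On $\mathcal Q'$ we have $U=\zeta V$, and neither $\zeta$ nor $\nabla c$ depends on $s$. Thus $\lambda\partial_sx_1=\zeta\partial_sV$, and
\[
\|x_1'-x_1\|\le C\tau\zeta/\lambda\le C\hat r/W.
\]
The shape coordinates are bounded by $MT$, so by \eqref{der} their derivatives are at most $CT\log(2T)$. Hence
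\[
\|(x_i'-x_1')-(x_i-x_1)\|\le C\tau T\log(2T)\,r\le C\chi\log(2T)\,\hat r/N\le C\hat r/C_0 .
\]
For large $W$ and $C_0$ we obtain \eqref{short}, a contradiction.

\emph{Step 3: the case $\|U(p,s)\|>\zeta(p)$ for some $(p,s)\in\mathcal Q'$.}
Here we change the tilt. Let $\Delta,\hat r,\zeta$ denote the values at $p$, and let $v=V(p,s)$, a unit vector. Put
\[
p_u=p-uv\quad(0\le u\le\tau),\qquad\tau=\frac{8(M+2)\Delta}{T\zeta}=\frac{8(M+2)\hat r}{WR}.
\]
By \eqref{rhat}, $\tau\le C/(WNT)$, so $(p_u,s)\in\mathcal Q$ for large $C_0$. Compare $(p,s)$ with $(p_\tau,s)$. By \eqref{der}, for $0\le u\le\tau$,
\begin{equation}\label{along}
\|x_i(p_u,s)-x_i(p,s)\|\le\frac{C\hat r}{W},\qquad|\hat r(p_u)-\hat r|\le\frac{C\hat r}{WNT},\qquad\|V(p_u,s)-v\|\le\frac{C}{NT}.
\end{equation}
The first bound gives \eqref{short} for large $W$. The second gives $|\Delta'-\Delta|\le C\Delta/(WNT)$. Each $\psi(t)$ changes by at most $C/(C_0T)$. So (i) and (ii) hold.

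It remains to check (iii). Since $a'-a=-\lambda\tau v$, its left side equals
\begin{multline*}
c(p)-c(p_\tau)+\lambda\tau\ip{v}{x_i'}+sN(\Delta-\Delta')\\
=\int_0^\tau\Big(\ip{U(p_u,s)}{v}+\lambda\ip{x_i'-x_1(p_u,s)}{v}\Big)du+sN(\Delta-\Delta').
\end{multline*}
For large $C_0$, \eqref{along} gives $\zeta(p_u)\ge\frac34\zeta$ and $\ip{V(p_u,s)}{v}\ge\frac23$. Hence $\ip{U(p_u,s)}{v}\ge\zeta/2$. Next, $\|x_i-x_1\|\le\sqrt nMTr$ at $(p,s)$, so \eqref{along} gives
\[
\lambda\|x_i'-x_1(p_u,s)\|\le C\lambda T\chi\hat r=\frac{CW\chi}{N}\,\zeta\le\frac\zeta4
\]
when $C_0$ is large in terms of $W$. The left side of (iii) is therefore at least
\[
\frac{\tau\zeta}4-\frac{C\Delta}{WT}=\Big(2(M+2)-\frac CW\Big)\frac\Delta T\ge(M+2)\frac\Delta T
\]
for large $W$. This again contradicts Lemma \ref{compare}.
\end{proof}

\begin{theorem}\label{T2}
Fix a member of $\mathcal F$ that satisfies Assumption \ref{A1} and has $\ell<\infty$. Let $\kappa\ge1$, $\varepsilon>0$, $\alpha\in(0,1)$, and let $T$ be an integer with $1\le T\le\sqrt{LR/\varepsilon}$. Draw $a$ uniformly from $[-\varepsilon/\sqrt n,\varepsilon/\sqrt n]^n$. With probability at least $1-\alpha$, the following holds simultaneously for all runs of Algorithm \ref{alg} that satisfy Assumptions \ref{A2} and \ref{A3}, including those with $\sigma=1$, and for all $\varepsilon'>0$:
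\[
\#\{k\ge0:\rho_k>\varepsilon'\}\le\frac{C\log(2T)}{\alpha}\Big(\frac{LR}{\varepsilon T}+\frac{\ell R}{\varepsilon}\Big)\log\Big(2+\frac{LT\cE}{\varepsilon'^2}\Big).
\]
\end{theorem}

\begin{proof}
Put $N=C'\log(2T)\Lambda R/(\alpha\varepsilon T)$, with $C'$ large in terms of $\mathcal F$ and $\kappa$. Since $\varepsilon T^2\le LR$, we have $\chi\le\chi^2\le\Lambda R/(\varepsilon T)$. So Proposition \ref{thin} applies. If the $N$-bad tilts had probability at least $\alpha$, then by Lemma \ref{cube}(i) they would contain a cube of side $\alpha\varepsilon/C$. For large $C'$ this side exceeds $\lambda=W^2\alpha\varepsilon/(C'\log(2T))$, which is impossible.

Let $a$ be a tilt that is not $N$-bad, and let $\Delta>0$. The set $J_a(\Delta)$ has at most $C$ components, each of length at most $N\Delta$. By Proposition \ref{virial}, the blocks with $\Delta/2<\Delta_j\le\Delta$ give subintervals of $J_a(\Delta)$ that have disjoint interiors and lengths above $\Delta/2$. So there are at most $CN$ such blocks.

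If $\rho_k>\varepsilon'$, then by \eqref{res} the block containing step $k+1$ has
\[
\frac{\varepsilon'^2}{32\kappa^3LT}<\Delta_j\le\cE .
\]
This range is covered by at most $C\log(2+LT\cE/\varepsilon'^2)$ intervals of the form $(\Delta/2,\Delta]$. Each accounts for at most $CN$ blocks of $T$ steps.
\end{proof}

Fix $\alpha$, and take $\varepsilon'=\varepsilon\le LR$ and $T=\lfloor\sqrt{LR/\varepsilon}\rfloor$. Then all but
\[
\tO\big(\sqrt{LR/\varepsilon}+\ell R/\varepsilon\big)
\]
iterates are $2\varepsilon$-critical for the original problem \eqref{P}. For polyhedral $h$ the second term vanishes.

\subsection{Sharpness}\label{lower}

The algorithm linearizes $f$ at $y^k$ but $h$ at $x^{k-1}$. Because of this, the curvature of $h$ acts as friction on the momentum. A semialgebraic family in one variable shows that neither term in Theorem \ref{T2} can be improved.

\begin{theorem}\label{T3}
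Let $0\le\ell\le L$ and $0<\varepsilon\le LR/2$. On $Y=\R$, let $f(x)=\frac\ell2x^2-3\varepsilon x$ and $h(x)=\frac\ell2x^2$, and let $g$ be the indicator function of $\Omega=[0,R]$. Run Algorithm \ref{alg} from $x^0=x^{-1}=0$ with $\sigma=1$, $L_k=L$, $D_k=1$, any $\beta_k\in[0,1]$, and any tilt with $|a|\le\varepsilon$. Then $\rho_k>\varepsilon$ for all
\[
k<\max\Big\{\sqrt{\frac{LR}{8\varepsilon}},\ \frac{\ell R}{8\varepsilon}\Big\}.
\]
Under the fixed restart rule or the contract rule with parameter $T$, also $\rho_k>\varepsilon$ for all $k<LR/(8\varepsilon T)$.
\end{theorem}

\begin{proof}
The test \eqref{test} holds because $\ell\le L$. The point $x^k$ is the projection onto $[0,R]$ of
\[
x^{k-1}+\beta_k(1-\ell/L)d^{k-1}+(3\varepsilon+a)/L.
\]
By induction, $0\le d^k\le\beta_k(1-\ell/L)d^{k-1}+4\varepsilon/L$. Hence $d^k\le(4\varepsilon/L)\min\{k,L/\ell\}$, and under either of the two rules also $d^k\le4\varepsilon T/L$. In each of the stated ranges of $k$, it follows that $x^k<R/2$. Then $\rho_k=\min\{3\varepsilon+a,\,L(R-x^k)\}>\varepsilon$.
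\end{proof}

\section{Applications}\label{sec5}

Both models tested in \cite{YN} use the penalty $\lambda\|x\|_1-\lambda\|x\|$, where $\lambda>0$ now denotes the regularization parameter. Here $h(x)=\lambda\|x\|$, so $\Gamma\le2\lambda$ on every $\Omega$. If $\|x\|\ge r_0>0$ on $\Omega$, then \eqref{curv} holds with one piece and $\ell=\lambda/r_0$. This follows from $\|x'\|\le(\|x'\|^2+\|x\|^2)/(2\|x\|)$.

Such an $r_0$ exists when $x^{-1}=x^0$ and $F(x^0)+\varepsilon R<F(0)$. Indeed, $F_a(x^k)\le F_a(x^0)$ by \eqref{diss}. So a run with $\|a\|\le\varepsilon$ that stays in the ball $\|x\|\le R/2$ stays in
\[
\Omega=\{x:\|x\|\le R/2,\ F(x)\le F(x^0)+\varepsilon R\},
\]
a compact set that omits the origin.

\subsection{Sparse binary logistic regression}

Let $f(x)=\frac1m\sum_{i=1}^m\log(1+\exp(-v_i\ip{w_i}{x}))$, with observations $w_i$ and labels $v_i$, and let $g=\lambda\|\cdot\|_1$. For fixed $m$ and $n$, these problems form one family definable in $\R_{\exp}$, with the data and $\lambda$ as parameters. Every bounded run in the setting of \cite{YN} converges, by Corollary \ref{cor}. Under Assumption \ref{A2}, Theorems \ref{T1} and \ref{T2} give the iteration counts
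\[
\tO\Big(\Big(\frac{LR}\varepsilon\Big)^{2/3}+\frac{\sqrt{\lambda LR}}{\varepsilon}\Big)
\qquad\text{and}\qquad
\tO\Big(\sqrt{\frac{LR}\varepsilon}+\frac{\lambda R}{r_0\,\varepsilon}\Big).
\]
The first holds with a margin in the test, and the second after a random tilt. For fixed margin and failure probability, the constants depend only on $m$, $n$ and $\kappa$. No conditioning or error bound constant of the data appears.

\subsection{Compressed sensing with Poisson noise}

Now $f$ is the generalized Kullback--Leibler divergence with a nonnegative measurement matrix and a positive background, $Y=\R^n_+$, and $g$ is $\lambda\|\cdot\|_1$ plus the indicator function of $Y$. This family is also definable in $\R_{\exp}$, so the same conclusions hold.

In this model the global Lipschitz constant $L_f$ of $\nabla f$ can be far larger than the accepted values $L_k$. Our upper bounds use the Lipschitz constant only in the first inequality of \eqref{res}. We may therefore let $L\le L_f$ denote just the scale of the $L_k$ in Assumption \ref{A2}, and define $\rho_k$ with $L_f$. Then \eqref{res} holds with $L_f$ in place of $L$. In Theorem \ref{T2}, $L_f$ enters only in the last logarithm.

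\section{Conclusion}

For definable problems, the subsequential convergence of SPDCAe improves to convergence of the whole sequence, with bounds on the length and the residual that are uniform in the data. After a random tilt of size $\varepsilon$, the number of iterations needed per digit of accuracy has order $LR/(\varepsilon T)+\ell R/\varepsilon$ up to logarithms, and neither term can be lowered.

Several questions remain open. Theorem \ref{T2} needs finite piecewise curvature, and we do not know whether $\ell R$ can be replaced by $H$. We do not know whether the unperturbed rate in Theorem \ref{T1}(iii) is sharp, or whether its margin is necessary. For adaptive restarts we obtain convergence but no acceleration. Finally, explicit values of the constants for particular families would make the bounds usable in practice.

\begin{thebibliography}{99}

\bibitem{CEG} Cabot, A., Engler, H., Gadat, S.: On the long time behavior of second order differential equations with asymptotically small dissipation. Trans. Amer. Math. Soc. \textbf{361}, 5983--6017 (2009)

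\bibitem{CC} Cortild, D., Cartis, C.: From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282 (2026)

\bibitem{DK} D'Acunto, D., Kurdyka, K.: Bounding the length of gradient trajectories. Ann. Polon. Math. \textbf{127} (2021)

\bibitem{vdD} van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)

\bibitem{vdDM} van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. \textbf{84}, 497--540 (1996)

\bibitem{DIL} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. \textbf{26}, 513--534 (2016)

\bibitem{FS} Fefferman, C., Shvartsman, P.: Sharp finiteness principles for Lipschitz selections. Geom. Funct. Anal. \textbf{28}, 1641--1705 (2018). arXiv:1801.00325

\bibitem{GTT} Gotoh, J., Takeda, A., Tono, K.: DC formulations and algorithms for sparse optimization problems. Math. Program. \textbf{169}, 141--176 (2018)

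\bibitem{Josz} Josz, C.: Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534 (2023)

\bibitem{JLL} Josz, C., Lai, L., Li, X.: Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. arXiv:2307.03331 (2023)

\bibitem{Kong} Kong, W.: Accelerated inexact first-order methods for solving nonconvex composite optimization problems. arXiv:2104.09685 (2021)

\bibitem{Kur} Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier \textbf{48}, 769--783 (1998)

\bibitem{DCA30} Le Thi, H.A., Pham Dinh, T.: DC programming and DCA: thirty years of developments. Math. Program. \textbf{169}, 5--68 (2018)

\bibitem{LPT} Liu, T., Pong, T.K., Takeda, A.: A refined convergence analysis of pDCAe with applications to simultaneous sparse recovery and outlier detection. Comput. Optim. Appl. \textbf{73}, 69--100 (2019)

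\bibitem{PL} Phan, D.N., Le Thi, H.A.: DCA based algorithm with extrapolation for nonconvex nonsmooth optimization. arXiv:2106.04743 (2021)

\bibitem{TFT} Takahashi, S., Fukuda, M., Tanaka, M.: New Bregman proximal type algorithms for solving DC optimization problems. arXiv:2105.04873 (2021)

\bibitem{WCP} Wen, B., Chen, X., Pong, T.K.: A proximal difference-of-convex algorithm with extrapolation. Comput. Optim. Appl. \textbf{69}, 297--324 (2018)

\bibitem{Wilkie} Wilkie, A.J.: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. \textbf{9}, 1051--1094 (1996)

\bibitem{YC} Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics 1834. Springer (2004)

\bibitem{YN} You, Y., Niu, Y.-S.: A variable metric and Nesterov extrapolated proximal DCA with backtracking for a composite DC program. arXiv:2205.02667 (2022)

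\end{thebibliography}

\end{document}
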